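# The Worst-Case Learning Rate of the Decision List Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast the decision list machine learns in the worst case when its $m$ training examples are perfectly classified by a list of $r\ge 3$ data-dependent balls. With its best parameters, the algorithm BuildDLM has generalization error of order $m^{-1/r}$. A rescaled usefulness score improves this to $m^{-1/(r-1)}$. No greedy algorithm that appends one undominated ball at a time achieves a better exponent, although the shortest consistent list has error $O(r\ln m/m)$. The upper bounds hold in every metric space. The lower bounds hold for noise-free distributions in the Euclidean plane that depend on $m$ and $r$.

## 1 Introduction

The decision list machine (DLM) of Sokolova, Marchand, Japkowicz and Shawe-Taylor (2003) extends the set covering machine (SCM) of Marchand and Shawe-Taylor (2002) from conjunctions of data-dependent balls to the decision lists of Rivest (1987). Its risk bound certifies a classifier that turns out to be short and accurate on the training set. The bound does not say whether the greedy algorithm BuildDLM finds such a classifier when one exists.

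For the SCM there is such a guarantee. If a conjunction of $r$ balls fits $m$ examples, greedy covering finds one of $O(r\ln m)$ balls (Haussler, 1988), so its error is $O(r\ln^2m/m)$. For lists of $r$ features with $j$ alternations, Dhagat and Hellerstein (1994) obtain length $O(r^j\ln^j m)$ by a different algorithm, which Sokolova et al. set aside as impractical. We know of no earlier upper or lower bound on the learning rate of BuildDLM.

We show that its worst-case rate is $m^{-1/r}$, up to logarithmic factors, even if its parameters are chosen with knowledge of the true error. We then ask how much a better score could gain. Following Fürnkranz and Flach (2005), we view a score as a function of the numbers of correct and incorrect examples that a rule covers. The best monotone score gains exactly one ball: its rate is $m^{-1/(r-1)}$. In particular, there is a target of $\lceil\ln m\rceil$ discs on which every such algorithm has constant error, while the shortest consistent list has error $O(\ln^2m/m)$.

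The closest results in spirit are those of Blanc, Lange and Tan (2020) and Blanc et al. (2021), who defeat all impurity-based decision tree heuristics at once. Those results concern trees over a growing number of Boolean attributes. Hanneke and Kontorovich (2019) prove lower bounds for agnostic compression schemes, which do not address greedy search. Our geometric growth of masses along the alternations of a list is modelled on the familiar growth of the weights needed to write a list as a threshold function (Beigel, 1994).

## 2 Greedy Decision List Machines

The training set $S$ consists of $m$ independent examples from a distribution on $X\times\{0,1\}$, where $X$ is a metric space. A *rule* $(R,y)$ has a region $R\subseteq X$ and an output $y$. A decision list $f$ labels a point by the first rule whose region contains it, and by a default value if there is none. We write $\mathrm{er}(f)$ for its generalization error.

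A *data-dependent ball* is an open or closed ball centered at a training example, whose radius is the distance from the center to a training example. It gives two rules. The *inner* rule assigns the label of the center to the ball, and the *outer* rule assigns the opposite label to its complement. The *simple* machine uses inner rules only, and the *complex* machine uses both kinds. We call $S$ *$r$-realizable* if some list of at most $r$ inner or outer rules makes no error on it.

When a rule is appended to a list, the examples in its region are *removed*. For a candidate rule $(R,y)$, let $a$ and $b$ be the numbers of remaining examples in $R$ with labels $y$ and $1-y$. Figure 1 restates BuildDLM in this notation. Ties may be broken in any way.

> **Algorithm BuildDLM**
>
> Input: $S$, penalties $\pi_0=p_p$ and $\pi_1=p_n$ in $[0,\infty]$, and a stopping point $s\ge1$.
>
> 1. Choose a rule $(R,y)$ of largest usefulness $a-\pi_yb$, where $\infty\cdot0=0$.
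> 2. Append it to the list and remove the examples in $R$.
> 3. If the list has fewer than $s$ rules and both classes remain, go to step 1.
> 4. Return the list with default value $1-y$.

Figure 1: The algorithm of Sokolova et al. (2003).

We also study a variant of the complex machine, which we call **BalancedDLM**. Let $\mu_y$ be the number of remaining examples with label $y$. Given a penalty $p$, the variant always chooses a rule that maximizes
$$\frac{a}{\mu_y}-\frac{p\,b}{m}.$$
It stops when one class is exhausted, and takes the other class as its default.

Finally, we define the family to which our general lower bound applies. A rule is *dominated* if some inner rule with the same output has a larger $a$ and no larger $b$. A *greedy list* for $S$ is a list in which every rule

- has as its region a ball of any radius centered at a training example, or the complement of such a ball, and
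- is undominated when it is appended.

Its outputs, length and default are otherwise arbitrary.

Consider any score that, for each output, increases strictly with $a$ and does not increase with $b$. Maximizing it over the rules of the simple or the complex machine produces a greedy list, even if the score changes at every step. Examples are the score of BalancedDLM, the usefulness with any schedule of finite penalties, and the Laplace estimate $(a+1)/(a+b+2)$.

## 3 Upper Bounds on the Generalization Error

We use a crude form of the compression bound of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995).

**Lemma 1** *With probability at least $1-\delta$, every list $f$ of $s$ data-dependent balls or their complements that makes $k$ training errors satisfies*
$$\mathrm{er}(f)\le\frac{2k+4s\ln(7m)+2\ln(4/\delta)}{m}.$$

**Proof** There are at most $2(8m^2)^s$ descriptions of such a list in terms of indices of examples. Fix one and condition on the at most $2s$ examples that it names. The number of errors on the other examples is binomial with some mean $\mu\ge m\,\mathrm{er}(f)-2s$.

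Put $\Lambda=s\ln(16m^2)+\ln(4/\delta)$. By the Chernoff bound, except with probability $e^{-\Lambda}$ we have $\mu\le k+\sqrt{2\mu\Lambda}\le k+\mu/2+\Lambda$. This gives the stated inequality. The failure probabilities sum to at most $\delta$ over all descriptions and all $s\ge0$. ∎

Suppose now that $S$ is $r$-realizable. If $S$ contains only one class, both algorithms return at most one rule and make no training error, so assume that it contains both. By deleting or repeating final rules, we obtain a consistent list $g_1,\dots,g_r$ whose default differs from the output of $g_r$. Let $g_{r+1}$ assign this default to the complement of the region of $g_r$. It is also a rule of the complex machine.

At any step, let $e_i$ be the number of remaining examples on which $g_i$ is the first of these rules to apply. Put $\sigma_i=e_1+\dots+e_i$ and $\sigma_0=0$. Consistency gives
$$a(g_i)\ge e_i,\qquad b(g_i)\le\sigma_{i-1},\qquad b(g_{r+1})\le\sigma_{r-1}.\tag{1}$$
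In the next two theorems, $C$ is an absolute constant, and the metric space and the distribution are arbitrary.

**Theorem 1** *For all $r\ge3$ and $m\ge3$ there are parameters $p_p=p_n$ and $s$, depending only on $r$ and $m$, with the following property. With probability at least $1-\delta$, if $S$ is $r$-realizable, then the complex version of BuildDLM returns a list $f$ with*
$$\mathrm{er}(f)\le C\left[\Big(\frac{\ln^2m}{m}\Big)^{1/r}+\frac{\ln(1/\delta)}{m}\right].$$

**Proof** Put $\lambda=(m/\ln^2m)^{1/r}$. We may assume that $\lambda\ge2$, since otherwise the bound is trivial. Take both penalties equal to $p=\lambda-1$, and take $s=\lceil3\lambda^{r-1}\ln\lambda\rceil$.

Let $U$ be the largest usefulness at a given step. By (1), $e_i\le U+p\sigma_{i-1}$. Hence $U\ge0$ and $U+p\sigma_i\le\lambda(U+p\sigma_{i-1})$. It follows that $e_i\le\lambda^{i-1}U$ for $i\le r$, and that $e_{r+1}\le\lambda^{r-1}U$. So at most $3\lambda^{r-1}U$ examples remain, and the chosen rule removes at least $U$ of them. After $s$ steps, at most $m/\lambda$ examples are left for the default.

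If the algorithm stops earlier, the default makes no training error. Indeed, suppose that the last rule has output $y$ and exhausts class $1-y$. Then it also exhausts class $y$, since otherwise an inner rule with output $y$ covering all of $S$ would be more useful.

Every chosen rule has $a\ge pb$, that is, $b\le(a+b)/\lambda$. The list therefore makes $k\le2m/\lambda$ training errors. Since $s\ln(7m)=O(m/\lambda)$, Lemma 1 completes the proof. ∎

The last two rules $g_r$ and $g_{r+1}$ have opposite outputs, so one of them is not obstructed by $g_{r-1}$. BalancedDLM profits from this even when the corresponding class is small.

**Theorem 2** *Let $r\ge3$, $m\ge3$ and $p=m^{1/(r-1)}-1$. With probability at least $1-\delta$, if $S$ is $r$-realizable, then BalancedDLM returns a list $f$ with*
$$\mathrm{er}(f)\le C\left[\frac{\ln^2m}{m^{1/(r-1)}}+\frac{\ln(1/\delta)}{m}\right].$$

**Proof** Put $\lambda=p+1$, and again assume that $\lambda\ge2$. Let $V$ be the largest score at a given step, and let $y_i$ be the output of $g_i$. By (1),
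$$e_i/m\le e_i/\mu_{y_i}\le V+p\sigma_{i-1}/m.$$
As before, $V\ge0$ and $V+p\sigma_i/m\le\lambda^iV$.

Let $y=y_{r-1}$. Whichever of $g_r,g_{r+1}$ has output $y$ is correct on the examples counted by $e_{r-1}$, so it has $b\le\sigma_{r-2}$. Summing $e_i/\mu_y$ over the rules with output $y$ gives
$$1\le(1+\lambda+\dots+\lambda^{r-2})V+\lambda^{r-2}V\le3\lambda^{r-2}V.$$
Thus every chosen rule, with its own output $y$, satisfies both $a/\mu_y\ge1/(3\lambda^{r-2})$ and $a/\mu_y\ge pb/m$.

Comparison with the harmonic series shows that the terms $a/\mu_y$ sum to at most $h=2(1+\ln m)$ over the whole run. The list therefore has at most $3h\lambda^{r-2}=3hm/\lambda$ rules and makes at most $hm/p\le2hm/\lambda$ training errors. Apply Lemma 1. ∎

## 4 Data-Dependent Balls in the Plane

We place a thin two-sided arc of examples, called a *block*, along the boundary of each target disc. Only the center of that disc can separate the two sides. Seen from any other center, the labels look like noise. Each target disc after the first covers the preceding block, so it makes errors until that block has been cleared. The first block is too small to attract a greedy algorithm, and the last block offers better-looking rules of all the relevant sizes.

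### 4.1 The target

Fix $r\ge3$, and put $L=4^{r-2}$ and $x_j=(4^j,0)$ for $1\le j\le r$. Thus $x_{r-2},x_{r-1},x_r$ have abscissas $L,4L,16L$. We use five isolated points:
$$o=(0,0),\quad o'=(-5,0),\quad z=(9L,0),\quad u=(3L,0),\quad v=(12L,7L).$$
Let $z_j=o$ for odd $j<r$, let $z_j=o'$ for even $j<r$, and let $z_r=z$. Let $B_j$ be the closed disc with center $z_j$ and with $x_j$ on its boundary. Put $y_j=1$ if $r-j$ is even, and $y_j=0$ otherwise.

The target is the list $(B_1,y_1),\dots,(B_r,y_r)$ with default $0$. It gives label $y_j$ to $z_j$, and label $0$ to $u$ and $v$.

Let $w_j(\theta)$, for $\theta\in[0,1]$, traverse at constant speed an arc of length $1/100$ of the boundary of $B_j$, starting at $x_j$. Move $w_j(\theta)$ radially inward and outward by a distance $\xi\le10^{-4}/m$, to be fixed in Lemma 3. We call the two resulting points the *twins* at $\theta$. *Block $j$* consists of all these twins. The target labels its inner side $y_j$ and its outer side $1-y_j$.

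The *support* consists of the blocks and the five isolated points. From now on, a *region* is a disc centered in the support, or the complement of such a disc. A region *splits* block $j$ if its center is $z_j$ and it contains exactly one side of that block.

**Lemma 2** *Every region $R$ satisfies at least one of the following.*

- *(a) It meets at most one block and splits none.*
- *(b) It contains block $r$.*
- *(c) For some $j\ge2$, it contains block $j-1$ or block $j$, and meets no block above $j$.*
- *(d) It is a disc that splits block $1$.*
- *(e) It is a complement that splits block $r$.*

*Moreover, a region that contains both $u$ and $v$ contains block $r-1$ or block $r$.*

**Proof** Call the $x_j$ and the isolated points *sites*. Each point of the support is within $1/50$ of its site. We compare distances from the site of the center of $R$. In every comparison below, unequal distances differ by at least $1$. So a disc that meets the farther of two parts of the support contains the nearer, and a complement that meets the nearer contains the farther.

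Distances along the axis are integers. The distances from $v$ to $x_r,x_{r-1},u$ are $\sqrt{65}L,\sqrt{113}L,\sqrt{130}L$. From $v$ and from $x_r$, the distance to $x_j$ decreases with $j$. From $z$, it decreases for $j\le r-1$.

The midpoint of $x_{j-1}$ and $x_j$ is not a site, because its abscissa is a positive multiple of $5$. Hence, from any site, either $x_{j-1}$ is nearer than $x_j$, or $x_j$ is nearer than all of $x_1,\dots,x_{j-1}$.

Suppose that $R$ meets two blocks $i<j$, where $j$ is the highest block that it meets. If $R$ is a disc, the preceding alternative gives (c). If $R$ is a complement and (b) fails, then $x_r$ is no farther than $x_i$. The center is then $z$, $v$, or a point of block $r$. By the monotonicity noted above, $R$ contains block $j-1$, unless the center is $z$ and $j=r$, which is case (e).

Suppose next that $R$ meets only block $j$ and splits it. A disc that splits block $j\ge2$ contains block $j-1$. A complement that splits block $j<r$ contains block $r$. So (d) or (e) holds.

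For the last assertion, first let the site of the center lie on the axis, with abscissa at most $9L$. Then $x_{r-1}$ is nearer than $v$, which settles discs, and $x_r$ is farther than $u$, which settles complements. From the other two sites, $x_r$ and $v$, the point $x_r$ is nearer than $u$, and $x_{r-1}$ is farther than $v$. ∎

**Lemma 3** *For every $\gamma>0$, the following holds if $\xi$ is small enough. Suppose that $k\le m$ rules in an initial segment of a list meet block $j$, and that none splits it. Then $[0,1]$ can be cut into at most $8k+1$ intervals, possibly single points, grouped into four sets $W_0,W_1,F,E$ such that*

- *for $\theta\in W_y$, the segment gives label $y$ to both twins;*
- *for $\theta\in F$, the segment covers neither twin;*
- *$E$ has length $|E|\le\gamma$.*

**Proof** If one of the $k$ rules is centered at $z_j$, or is the default, it covers the whole block. Consider any other, with center $x$ and radius $\rho$. The function $\phi_x(\theta)=\|x-w_j(\theta)\|$ takes each value at most twice, because circles with different centers meet in at most two points.

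Cut $[0,1]$ at the at most four solutions of $\phi_x=\rho\pm\xi$, and put the set $\{|\phi_x-\rho|\le\xi\}$ into $E$. On each remaining piece, the rule covers either all the twins or none. The common refinement for the $k$ rules has at most $8k+1$ pieces and defines $W_0,W_1,F$.

It remains to make each set put into $E$ have length at most $\gamma/m$. The center $x$ lies within $1/50$ of a site other than $z_j$, and only bounded radii matter. So $(x,\rho)$ ranges over a compact set independent of $\xi$. If the required bound failed along a sequence $\xi\to0$, a limit point $(x,\rho)$ would satisfy $|\{|\phi_x-\rho|\le\eta\}|\ge\gamma/m$ for every $\eta>0$. This is impossible because $\{\phi_x=\rho\}$ is finite. ∎

### 4.2 The distributions

Each of the three *centers* $o,o',z$ has probability $10/m$. Block $j$ has probability $n_j/m$. The points $u$ and $v$ share what is left equally. Table 1 gives two choices of the $n_j$ in terms of a growth factor $t$.

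| | $D_1$ | $D_2$ |
|---|---|---|
| $n_1,\dots,n_r$ | $t,\dots,t^{r-2},\ t^{r-2},\ t^{r-1}$ | $t,t^2,\dots,t^r$ |
| equation defining $t$ | $n_1+\dots+n_r+30=m$ | $t^r=m/200$ |
| probability of each of $u,v$ | $0$ | at least $0.49$ |
| majority label in block $r$ | $1$ for $\theta<1/2$, and $0$ for $\theta\ge1/2$ | $1$ for all $\theta$ |

Table 1: The two hard distributions.

Set
$$\kappa=10^{-4},\qquad\gamma=\kappa/20,\qquad q=20t,\qquad\nu=\frac1{1000q},$$
and fix $\xi$ by Lemma 3. Within a block, $\theta$ is uniform. In a block $j<r$, the two twins are equally likely. In block $r$, the twin with the majority label has conditional probability $1-\nu$, and we call the other twin a *minority* point. All labels are given by the target.

We assume that $t$ exceeds a sufficiently large absolute constant $t_0$. This holds whenever $m\ge C_0^r$, for another absolute constant $C_0$. Both distributions satisfy
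$$n_1=t,\qquad n_{j-1}\le n_j\le tn_{j-1},\qquad n_r=tn_{r-1}\ge t^2.$$

We call $S$ *typical* if it has the following properties.

- **(T1)** For every $j$, every label $y$, and every union $W$ of at most $\gamma^3n_j/25$ intervals, the number of examples of block $j$ with label $y$ and $\theta\in W$ is within $2\gamma n_j$ of its expectation.
- **(T2)** Each of the three centers occurs in $S$, and together they occur at most $100$ times.
- **(T3)** At most $2\nu n_r$ examples are minority points.
- **(T4)** Under $D_2$, each of $u$ and $v$ occurs at least $m/3$ times.

**Lemma 4** *The sample is typical with probability at least $0.99$. A typical sample is $r$-realizable by inner rules.*

**Proof** For (T1), cut $[0,1]$ into $M=\lfloor\gamma^2n_j/10\rfloor$ equal cells. For one union of cells and one label, the count is binomial with mean at most $n_j$. By Bernstein's inequality, it deviates by more than $\gamma n_j$ with probability at most $2e^{-\gamma^2n_j/3}$. Over all $2^{M+1}$ choices and all $j$, the failure probability is at most $\sum_j4e^{-\gamma^2n_j/4}$. This tends to $0$ as $t\to\infty$, uniformly in $r$. Any $W$ as in (T1) lies between two unions of cells whose lengths differ by at most $2\gamma^3n_j/(25M)\le\gamma$, which gives (T1).

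Some center is missing with probability at most $3e^{-10}$. The Chernoff bound gives the rest of (T2), as well as (T3) and (T4), with total failure probability below $0.005$. For (T3), note that $\nu n_r\ge t/20000$.

Finally, shrinking each $B_j$ to its farthest training example turns the target into a consistent list of inner rules. ∎

Call an example *light* if it is not a copy of $u$ or $v$. In a typical sample, (T1) and (T2) imply that
$$\begin{aligned}&\text{block } j \text{ and the centers hold at most } 2n_j \text{ examples,}\\&\text{blocks } 1,\dots,j \text{ and the centers hold at most } 3n_j \text{ examples.}\end{aligned}\tag{2}$$

## 5 Lower Bounds on the Generalization Error

Fix a typical sample. Everything in this section is deterministic. We first show that block $r$ keeps offering attractive rules, whichever of its examples have been removed, as long as few have been.

**Lemma 5** *Suppose that at most $\kappa n_r$ examples of block $r$ have been removed. Let $y$ be the majority label on one of the two halves of $[0,1]$. For every integer $\beta\ge0$ with $q(\beta+1)\le3\kappa n_r$, some inner rule with output $y$ has $a\ge q(\beta+1)$ and $b\le\beta$.*

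**Proof** Put $A=q(\beta+1)$, and cut that half into $K=\lfloor n_r/(10A)\rfloor$ equal cells. Then $K\ge333$ and $K\ge n_r/(11A)$. The *neighborhood* of a cell consists of the cell and the two cells on each side of it. A cell is *good* if its neighborhood lies within the half and holds at most $\beta$ minority examples.

By (T3), the number of cells that are not good is at most
$$4+\frac{10\nu n_r}{\beta+1}\le4+110\nu qK\le K/5.$$
The good cells therefore have total length at least $2/5$. Since $K\le n_r/q$, property (T1) applies to their union. They hold at least $(0.4(1-\nu)-2\gamma-\kappa)n_r\ge0.3n_r$ remaining examples with label $y$. So one good cell holds at least $A$ such examples.

Let $\ell=1/(200K)$ be the arc length of a cell, and note that $\xi\le\ell/50$. Take the disc of radius $3\ell/2$ around one of these examples. It contains all twins of the cell, and no point of the support outside the neighborhood. Shrinking it to a data-dependent ball gives the required rule. ∎

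Given a list, regard its default as a last rule that covers the plane. Let $\tau$ be the first step after which more than $\kappa n_r$ examples of block $r$ have been removed. Let $a_i$ and $b_i$ be the numbers of light examples that rule $i$ removes correctly and incorrectly. We call step $i$ *efficient* if
$$a_i\ge q(b_i+1).$$

**Lemma 6** *Let $i<\tau$. Suppose that rule $i$ is undominated, removes only light examples, and has an output that is a majority label in block $r$. Then step $i$ is efficient.*

**Proof** By (2), $a_i\le\kappa n_r+3n_{r-1}\le2\kappa n_r$. Put $\beta=\lfloor a_i/q\rfloor$. Then $a_i<q(\beta+1)\le a_i+q\le3\kappa n_r$. The rule given by Lemma 5 would dominate rule $i$ if $b_i\ge\beta$. Hence $b_i+1\le\beta\le a_i/q$. ∎

The next lemma is the main step. Efficient rules can remove lucky runs of examples from the lower blocks, but they cannot clear any of these blocks.

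**Lemma 7** *Let $f$ be a list of regions in which every step $i<\tau$ is efficient, with at most two exceptions. Suppose that each exceptional rule contains $u$ or $v$ and has $a_i\ge qb_i$. Then*
$$\mathrm{er}(f)\ge\frac{\kappa\nu n_r}{4m}.$$

**Proof** *Step 1: rules of type (a) leave the lower blocks nearly intact.* Let $0\le i<\tau$, and suppose that rules $1,\dots,i$ are of type (a) in Lemma 2. By (2), those that meet block $j$ remove at most $2n_j$ light examples in total. Their number is therefore at most $2+2n_j/q\le3n_j/t$, and they make at most $2n_j/q\le\gamma n_j$ errors on light examples. Since $t$ is large, (T1) applies to every union of the pieces given by Lemma 3. This remains true if one more rule that does not split block $j$ is added.

Let $j<r$. Every example with $\theta\in W_y$ and label $1-y$ is an error. By (T1), $|W_y|n_j/2-2\gamma n_j\le\gamma n_j$. Hence $|W_y|\le6\gamma$ and $|F|\ge1-13\gamma$. Applying (T1) to $F$ shows that
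$$\text{each block } j<r \text{ retains at least } n_j/4 \text{ examples of each label.}\tag{3}$$

*Step 2: every rule before $\tau$ is of type (a).* Let $i<\tau$, and assume inductively that the earlier rules are of type (a), so that (3) holds before step $i$. We exclude the other types for rule $i$.

- Type (b) removes all of block $r$, contrary to $i<\tau$.
- In type (c), the contained block is therefore below $r$. Then $b_i\ge n_{j-1}/4\ge n_j/(4t)$ and $a_i\le3n_j$. So $a_i\le12tb_i<qb_i$, which is not allowed.
- A rule of type (d) contains neither $u$ nor $v$, so it must be efficient. But it has $a_i\le3n_1<q$.
- A rule of type (e) contains block $r-2$, so $b_i\ge n_{r-2}/4$. Under $D_1$, we have $a_i\le3n_r=3tn_{r-2}$. Under $D_2$, the rule misses block $r-1$ and covers only minority points of block $r$, so $a_i\le3n_{r-2}+2\nu n_r\le3tn_{r-2}$. In both cases $a_i\le12tb_i<qb_i$.

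*Step 3: the error.* There are three cases.

First suppose that rule $\tau$ does not split block $r$. Apply Lemma 3 to this block and rules $1,\dots,\tau$. At least $\kappa n_r/2$ of its examples have been removed, and all of them have $\theta\notin F$. By (T1),
$$|W_0\cup W_1|\ge\kappa/2-4\gamma-\gamma=\kappa/4.$$
At each such $\theta$, the list gives both twins the same label, so it errs with conditional probability at least $\nu$. This proves the bound.

Next suppose that rule $\tau$ is a complement that splits block $r$, and that the distribution is $D_2$. The rule removes at most $2\nu n_r\le\kappa n_r/2$ examples of that block. The preceding argument then applies to rules $1,\dots,\tau-1$.

Otherwise, rule $\tau$ is either a disc that splits block $r$, or a complement that splits it under $D_1$. It then contains block $j=r-1$ or block $j=r-2$, respectively, and in both cases $n_j=n_r/t$. For this block and rules $1,\dots,\tau$, the set $F$ is empty. Hence $\mathrm{er}(f)\ge(1-\gamma)n_r/(2tm)$, which exceeds the stated bound. ∎

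In the remaining theorems, $c>0$ and $m_0$ are absolute constants, and the metric is Euclidean.

**Theorem 3** *For all $r\ge3$ and $m\ge m_0$, there is a noise-free distribution in the plane for which the following holds with probability at least $0.99$. The sample $S$ is $r$-realizable, and every greedy list $f$ for $S$ has*
$$\mathrm{er}(f)\ge c\,m^{-1/(r-1)}.$$

**Proof** Suppose first that $m\ge C_0^r$, and use $D_1$. All examples are light, and both labels are majority labels. By Lemma 6, every step before $\tau$ is efficient. Lemma 7 gives the result, since $n_r\ge m/2$, $\nu=1/(20000t)$ and $t\le m^{1/(r-1)}$.

If $C_0^3\le m<C_0^r$, use the construction for the integer $r'\ge3$ with $C_0^{r'}\le m<C_0^{r'+1}$. An $r'$-realizable sample is $r$-realizable, and $m^{-1/(r'-1)}\ge C_0^{-2}$. It suffices to decrease $c$. ∎

To obtain the larger bound for BuildDLM, we use the fact that its penalties stay fixed during a run. The heavy points $u$ and $v$ force the penalty $p_p$ to be large.

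**Theorem 4** *For all $r\ge3$ and $m\ge m_0$, there is a noise-free distribution in the plane for which the following holds with probability at least $0.99$. The sample $S$ is $r$-realizable, and, simultaneously for all $p_p,p_n\in[0,\infty]$ and $s\ge1$, every list $f$ returned by the simple or the complex version of BuildDLM has*
$$\mathrm{er}(f)\ge c\,m^{-1/r}.$$

**Proof** As before, we may assume that $m\ge C_0^r$. Use $D_2$, so that $n_r=m/200$ and $t\le m^{1/r}$. Let $M_u,M_v\ge m/3$ be the numbers of copies of $u$ and $v$.

The discs of radius zero at these points have usefulness $M_u$ and $M_v$, and there are at most $3n_r<m/3$ light examples. So, while $u$ or $v$ remains, the chosen rule has output $0$ and removes at least one of them.

If the first rule contains both, it contains block $r-1$ or block $r$ by Lemma 2. Since its output is $0$, we get $\mathrm{er}(f)\ge n_{r-1}/(2m)=1/(400t)$, as required.

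Otherwise, the first rule has usefulness at most $\max(M_u,M_v)+3n_r$. The closed disc centered at $u$ with $v$ on its boundary misses block $r$. By (2), its inner rule has usefulness at least $M_u+M_v-3p_pn_{r-1}$. Comparing the two gives
$$p_p\ge\frac{m/3-3n_r}{3n_{r-1}}=\Big(\frac{200}9-1\Big)t\ge q.$$

We now verify the hypothesis of Lemma 7 for the steps $i<\tau$. Each of the first two steps removes exactly one of $u$ and $v$. Comparison with the disc of radius zero at that point gives $a_i\ge p_pb_i\ge qb_i$. These are the two exceptions, and later rules remove only light examples.

By Lemma 5 with $\beta=0$, every later rule before $\tau$ has usefulness at least $q$. If its output is $0$, then $a_i\ge q+p_pb_i\ge q(b_i+1)$. If its output is $1$, then it is undominated, because a dominating rule would be strictly more useful, and Lemma 6 applies. Lemma 7 now gives $\mathrm{er}(f)\ge\kappa\nu/800$, which is at least $c\,m^{-1/r}$. ∎

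A small change to the construction shows that the penalties are needed even when there is no noise.

**Theorem 5** *For every $m\ge m_0$, there is a noise-free distribution in the plane for which, with probability at least $0.99$, the sample is $3$-realizable and both versions of BuildDLM with $p_p=p_n=\infty$ have error at least $c$ for every $s$.*

**Proof** Modify $D_1$ by taking $r=3$, $t=t_0$, $n_1=n_2=t$ and $n_3=m-2t-30\ge t^2$. Now $n_3$ may exceed $tn_2$. Lemmas 2 to 6 and Step 1 of Lemma 7 are unaffected.

Every chosen rule is undominated and has $b=0$. While (3) holds, no chosen rule can therefore contain block $1$ or block $2$. This excludes types (c) and (e) in Step 2, and types (b) and (d) are excluded as before. It also shows that rule $\tau$ does not split block $3$. The first case of Step 3 gives $\mathrm{er}(f)\ge\kappa\nu n_3/(4m)$, which is bounded below by an absolute constant. ∎

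## 6 Comparison of the Learning Rates

Table 2 collects the bounds for $r$-realizable samples at a fixed confidence level. Its first two rows follow from Lemma 1, using the balls as Boolean attributes in the second.

| Learner | Lower bound (plane) | Upper bound (any metric) |
|---|---|---|
| Shortest consistent list | | $O(r\ln m/m)$ |
| Dhagat and Hellerstein, fixed $r$ | | $(\ln m)^{O(r)}/m$ |
| Best greedy algorithm | $c\,m^{-1/(r-1)}$ | $O(m^{-1/(r-1)}\ln^2m)$ |
| BuildDLM, best parameters | $c\,m^{-1/r}$ | $O((\ln^2m/m)^{1/r})$ |
| BuildDLM, infinite penalties | $c$ | |

Table 2: Worst-case generalization error for $r\ge3$ and $m\ge m_0$.

Theorem 4 holds for all parameter values on the same sample. Neither cross-validation nor minimization of a risk bound over these values can therefore avoid it. Combined with Lemma 1, it also shows that the algorithm compresses poorly. With probability at least $0.98$, every output with $s$ rules and $k$ training errors has
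$$2k+4s\ln(7m)\ge c\,m^{1-1/r}-12,$$
although a list with $s\le r$ and $k=0$ exists.

These are worst-case statements. The hard distributions depend on $m$, their classes are separated by a very thin gap, and we have not optimized the constants. They do not contradict the good performance that Sokolova et al. report on natural data. The lower bounds also do not cover lookahead, later pruning, or the variant of BuildDLM that rejects rules which misclassify the compression set. They do show that a worst-case exponent better than $1/(r-1)$ requires a change in how the list is searched for, since no monotone score can provide it.
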